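# Feature significance over all bandwidth matrices at a cost linear in the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feature significance asks which features of a kernel density estimate also belong to the smoothed population density. For $d$-dimensional data the bandwidth is a matrix with $d(d+1)/2$ free entries, and standard bounds charge a factor of order $d^2$ in sample size for searching over it. We show that for the normal kernel the true cost is linear in $d$. We give finite-sample confidence bands for the smoothed density, its gradient and its curvature which hold for every distribution, simultaneously over all locations and all positive definite bandwidth matrices. At a fixed level, the resulting tests find every mode of kernel mass $p$ and relative prominence $\tau$ from a sample of order $d\log(e/p)/(p\tau^2)$. No test of bimodality improves on this order when $d\ge2$, $p\le1/30$ and $18p^2\le\tau\le1/5$. The constants in the upper bounds are absolute, but are not evaluated.

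## 1. Introduction

The modes of a multivariate density estimate depend on the shape and orientation of the kernel as well as on its size. Chaudhuri and Marron (1999) and Godtliebsen et al. (2002) proposed to inspect a whole range of scalar bandwidths, in one and two dimensions, and to test the features of the smoothed density at each. Duong et al. (2008) carried this programme to arbitrary dimensions and general bandwidth matrices, with the aim of isolating cell populations in flow cytometry. Their tests are asymptotic and concern one bandwidth matrix at a time. An analyst, however, varies the matrix until a feature appears. This raises the question of how much data is needed before features found by such a search can be trusted.

We answer this question for the normal kernel, up to absolute constants. Let $s$ be the effective sample size at a location, that is, the kernel-weighted count of nearby observations. We prove that the suitably scaled errors of the density, gradient and curvature estimators are at most of order
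$$\sqrt{s\,d\log(e+n/s)}$$
at all locations and all bandwidth matrices for which $s$ exceeds about $d\log(e+n/d)$. The errors are measured from the smoothed density, and nothing is assumed about the distribution. We deduce tests for modal regions. We also prove matching lower bounds, including the logarithm, for $d\ge2$ and kernels that cover a small fraction of the population.

Counting parameters suggests $d^2$ in place of $d$. The level sets of the kernels are the ellipsoids, whose Vapnik–Chervonenkis (VC) dimension is $d(d+3)/2$ (Akama and Irie, 2011), and for the uniform kernel a sample of order $d^2$ is indeed necessary. The uniform-in-bandwidth bounds of Einmahl and Mason (2005) and Kim et al. (2019) treat scalar bandwidths through a VC-type index of the kernel class. For general matrices that index is at least of order $d^2$.

Multiscale tests with scale-dependent critical values were developed by Dümbgen and Spokoiny (2001) and Dümbgen and Walther (2008) in one dimension, and by Eckle et al. (2018) in a fixed higher dimension. Fasy et al. (2014) and Genovese et al. (2016) assess features of a smoothed density at a given bandwidth, and Chacón and Duong (2013) select a single unconstrained matrix. To our knowledge the dependence on dimension of inference over all bandwidth matrices has not been determined before.

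Our proof has two parts. The first writes a function of the Mahalanobis distance as an average of indicators of slabs. This is Gaussian rounding (Goemans and Williamson, 1995), which Depersin and Lecué (2022) used to pass from linear to quadratic forms in robust mean estimation. The second shows that the observations under any kernel can be covered by sets from a few short lists, which localizes the bound without an extra logarithm. The closest results to this part are margin and covering bounds in learning theory; see Høgsgaard and Larsen (2025), Høgsgaard (2026) and Alon et al. (2026). Margin bounds compare counts at two different thresholds, whereas we need two-sided bounds for a signed kernel derivative at one and the same bandwidth.

The bands are stated in Section 2. The tests and the lower bounds follow in Section 3, and Section 4 applies the tests to a rare subpopulation. Proofs of the theorems are collected in the Appendix.

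## 2. Simultaneous estimation of density derivatives

Let $X_1,\dots,X_n$ be independent observations from an arbitrary distribution $P$ on $\mathbb R^d$. For a positive definite matrix $\mathbf H$ let $K_{\mathbf H}$ be the $\mathcal N(0,\mathbf H)$ density, and put
$$\hat f_{\mathbf H}(x)=n^{-1}\sum_{i=1}^nK_{\mathbf H}(x-X_i),\qquad f_{\mathbf H}(x)=\mathbb E\hat f_{\mathbf H}(x).$$
We write $|\cdot|$ for the Euclidean norm and $\#$ for cardinality. The letter $C$ denotes absolute constants which may change from line to line.

### 2.1. Scaled estimators

The effective sample size and the *kernel mass* at $(x,\mathbf H)$ are
$$\mathrm{ESS}(x,\mathbf H)=\frac{n\hat f_{\mathbf H}(x)}{K_{\mathbf H}(0)},\qquad \mu(x,\mathbf H)=\frac{f_{\mathbf H}(x)}{K_{\mathbf H}(0)}\in(0,1].$$
Thus $\mu$ is the weighted fraction of the population under the kernel.

Let $\theta=(x,\mathbf H,v)$, where $v$ is a unit vector, and let $z=z(y)=\mathbf H^{-1/2}(y-x)$. Define
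$$\psi_{0,\theta}(y)=e^{-|z|^2/2},\qquad \psi_{1,\theta}=(v^{\mathrm T}z)\,\psi_{0,\theta},\qquad \psi_{2,\theta}=\{(v^{\mathrm T}z)^2-1\}\,\psi_{0,\theta},$$
and put $\hat T_r(\theta)=\sum_i\psi_{r,\theta}(X_i)$. Then $\hat T_0=\mathrm{ESS}$, and differentiation gives
$$\hat T_1=\frac{n\,v^{\mathrm T}\mathbf H^{1/2}\nabla\hat f_{\mathbf H}(x)}{K_{\mathbf H}(0)},\qquad \hat T_2=\frac{n\,v^{\mathrm T}\mathbf H^{1/2}\nabla^{(2)}\hat f_{\mathbf H}(x)\mathbf H^{1/2}v}{K_{\mathbf H}(0)},$$
where $\nabla^{(2)}$ is the Hessian. The expectations $T_r=\mathbb E\hat T_r$ are the same expressions in $f_{\mathbf H}$.

### 2.2. Confidence bands

For $\alpha\in(0,1)$ put
$$\Lambda(s)=d\log(e+n/s)+\log(1/\alpha),\qquad s_0=\Lambda(d),$$
$$\omega(s)=\sqrt{\bar s\,\Lambda(\bar s)},\qquad\text{where }\bar s=\max(s,s_0).$$

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. For all $n,d\ge1$, all $\alpha\in(0,1)$ and every $P$, with probability at least $1-\alpha$,*
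$$|\hat T_r(\theta)-T_r(\theta)|\le C_0\min\big\{\omega(\mathrm{ESS}(x,\mathbf H)),\ \omega(n\mu(x,\mathbf H))\big\}\tag{1}$$
*simultaneously for $r=0,1,2$, all $x\in\mathbb R^d$, all positive definite $\mathbf H$ and all unit vectors $v$.*

Theorem 1 is proved in Appendix A.1–A.3. Since $v$ is arbitrary, it controls the scaled gradient in Euclidean norm and the scaled curvature in operator norm. The eigenvalues of $\mathbf H$ are unrestricted, and $\mathbf H$ may depend on the data in any way.

The theorem fails for the uniform kernel. Let $P$ be uniform on $d(d+3)/2$ points which are shattered by ellipsoids, and let $n\le d(d+3)/4$. Then some ellipsoid of probability at least $1/2$ contains no observation.

The floor $s_0$ has to grow with $d$. Any $d$ observations lie in a hyperplane. If $P$ has a density, flattening the kernel onto this hyperplane gives each of them weight close to one while $n\mu\to0$.

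## 3. Hypothesis tests over all bandwidth matrices

### 3.1. Tests for gradient, curvature and modal regions

Put $b(x,\mathbf H)=C_0\,\omega(\mathrm{ESS}(x,\mathbf H))$. We declare a *significant gradient* at $\theta$ if $\hat T_1(\theta)>b(x,\mathbf H)$. We declare *significant negative curvature* at $(x,\mathbf H)$ if $\max_v\hat T_2(x,\mathbf H,v)<-b(x,\mathbf H)$. For an integer $k\ge1$, a compact set $D$ is a *significant modal region of order $k$* at $\mathbf H$ if some $x\in D$ satisfies
$$\mathrm{ESS}(x,\mathbf H)-b(x,\mathbf H)>k\max_{y\in\partial D}\{\mathrm{ESS}(y,\mathbf H)+b(y,\mathbf H)\}.$$
If no order is mentioned, then $k=1$.

On the population side, we say that $x\in D$ has *prominence* $\tau$ in $D$ at $\mathbf H$ if $f_{\mathbf H}\le(1-\tau)f_{\mathbf H}(x)$ on $\partial D$.

**Theorem 2.** *There is an absolute constant $C_1$ such that the following statements hold on the event (1).*

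*(i) All declarations are correct. A significant gradient implies that $f_{\mathbf H}$ has a positive derivative at $x$ in direction $\mathbf H^{1/2}v$. Significant negative curvature implies that $\nabla^{(2)}f_{\mathbf H}(x)$ is negative definite. The interior of a significant modal region contains a local maximum of $f_{\mathbf H}$.*

*(ii) If at some $\mathbf H$ there are $k+1$ significant modal regions of order $k$ with disjoint interiors, then $P$ is not a mixture of $k$ or fewer log-concave distributions.*

*(iii) Let $p,\tau\in(0,1]$ satisfy*
$$np\tau^2\ge C_1\{d\log(e/p)+\log(1/\alpha)\},\tag{2}$$
*and let $\mu(x,\mathbf H)\ge p$.*

- *If $v^{\mathrm T}\mathbf H^{1/2}\nabla f_{\mathbf H}(x)\ge\tau f_{\mathbf H}(x)$, then the gradient is significant.*
- *If $\nabla^{(2)}f_{\mathbf H}(x)\preceq-\tau f_{\mathbf H}(x)\mathbf H^{-1}$, then the negative curvature is significant.*
- *If $x$ has prominence $\tau$ in $D$, then $D$ is a significant modal region.*

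The proof is in Appendix A.4. Parts (i) and (iii) concern the smoothed densities, as is usual in scale space inference, while part (ii) concerns $P$ itself. The tests do not use the values of $p$ or $\tau$.

These tests differ from those of Duong et al. (2008) in four respects.

1. One error probability covers all locations and matrices, so no grid or further multiplicity correction is required.
2. The level holds for every $n$, $d$ and $P$.
3. A curvature rejection establishes negative definiteness, rather than a nonzero Hessian.
4. The fixed cut-off $\mathrm{ESS}\ge5$ is replaced by the floor $s_0$.

### 3.2. Optimality

Call $P$ *$(p,\tau)$-bimodal* if, for some $\mathbf H$, two compact sets with disjoint interiors each contain a point of kernel mass at least $p$ and prominence $\tau$. Consider the null hypothesis that every $f_{\mathbf H}$ has just one local maximum. We reject it if some $\mathbf H$ shows two significant modal regions with disjoint interiors. By Theorem 2 this test has level $\alpha$, and under (2) its power is at least $1-\alpha$ against every $(p,\tau)$-bimodal distribution.

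**Theorem 3.** *Let $d\ge2$ and $0<p\le1/30$.*

*(i) Suppose that $18p^2\le\tau\le1/5$ and $np\tau^2\le d\log(e/p)/2400$. Every test of level $\alpha$ under $\mathcal N(0,\mathbf I)$ has power at most $\alpha+1/4$ against some $(p,\tau)$-bimodal distribution.*

*(ii) Suppose that $np\ge d\log(e/p)$, and fix $r\in\{0,1,2\}$. Let the random intervals $\mathcal I(\theta)$ cover all $T_r(\theta)$ simultaneously with probability at least $1-\alpha$ under every $P$. Then under $\mathcal N(0,\mathbf I)$, with probability at least $3/4-2\alpha$, there is a $\theta$ with $p\le\mu(x,\mathbf H)\le3p$ and*
$$\operatorname{length}\mathcal I(\theta)\ge\tfrac1{200}\sqrt{np\,d\log(e/p)}.$$

The proof is in Appendix A.5; the events in (ii) are assumed measurable. For fixed $\alpha\le1/4$ and in the range of part (i), the sample size needed to detect bimodality is therefore of exact order
$$\frac{d\log(e/p)}{p\tau^2}.$$
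Part (ii) shows that the width in (1) has the right order separately at each kernel mass in its range.

The lower bounds use only matrices with one narrow direction. In the worst case, then, searching over all bandwidth matrices costs only a constant factor more than searching over a single direction.

## 4. A rare subpopulation

General bandwidth matrices can reveal modes which no one-dimensional projection shows. Let $u$ be an unknown unit vector, and suppose that $L=\log(1/\varepsilon)\ge4$ and $d\ge5L+1$. Consider
$$P=(1-\varepsilon)\,\mathcal N(0,\mathbf I)+\varepsilon\,\mathcal N\big(6u,\ uu^{\mathrm T}+L^{-1}(\mathbf I-uu^{\mathrm T})\big).$$

The marginal density along any unit vector has no critical point outside $[-6,6]$. It differs from the standard normal density by $O(\varepsilon L^{3/2})$, and so do its first two derivatives. For small $\varepsilon$ all these marginals are therefore unimodal, and they remain so after normal smoothing (Ibragimov, 1956).

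Now take $\mathbf H=uu^{\mathrm T}+\lambda^{-1}(\mathbf I-uu^{\mathrm T})$. At $x=tu+x_\perp$ with $x_\perp\perp u$,
$$\sqrt2\,\mu(x,\mathbf H)=\frac{1-\varepsilon}{(1+\lambda)^{(d-1)/2}}\,e^{-t^2/4}G_0(x_\perp)+\frac{\varepsilon}{(1+\lambda/L)^{(d-1)/2}}\,e^{-(t-6)^2/4}G_1(x_\perp),$$
where $G_0$ and $G_1$ are Gaussian functions with maximum 1 at the origin. The two coefficients agree when
$$\frac{d-1}2\log\frac{1+\lambda}{1+\lambda/L}=\log\frac{1-\varepsilon}{\varepsilon}.$$
The left side vanishes at $\lambda=0$ and is at least $(d-1)\lambda/5$ on $[0,1]$. Hence there is a solution $\lambda\le5L/(d-1)$, and the common coefficient is at least $\varepsilon e^{-5/2}$.

On the hyperplane $t=3$, the function $\mu$ is at most $2e^{-9/4}<1/4$ times its value at $0$ or at $6u$. It also vanishes at infinity, so $P$ is $(\varepsilon/18,3/4)$-bimodal. By Theorem 2, both modes are significant with probability at least $1-\alpha$ once the expected size $n\varepsilon$ of the subpopulation exceeds $C\{d\log(1/\varepsilon)+\log(1/\alpha)\}$.

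## 5. Conclusion

With the normal kernel, gradient, curvature and modal regions can be tested at every bandwidth matrix at once, in finite samples and for every distribution. The required effective sample size grows linearly in the dimension, and in the range of Theorem 3 its order is optimal.

The results concern statistical cost only. The constant $C_0$ produced by the proof is large, so practical use calls for a sharper calibration. We also give no efficient algorithm for finding a revealing bandwidth matrix.

## Appendix. Proofs

Lemmas 1 and 2 give a global bound which is linear in $d$. Lemmas 3–6 localize it. Suprema over $\theta$ may be taken over countable dense subsets, since all summands are continuous in $\theta$.

Let $\mathcal S$ be the class of intersections of two closed half-spaces of $\mathbb R^d$, and let $\gamma_i,\gamma_i'$ be independent standard normal variables. We use symmetrization and four standard facts. For the first three see Vershynin (2018, Chapters 5–8), and for the last see Bousquet (2002).

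- **(F1)** The VC dimension of $\mathcal S$ is at most $Cd$. Hence $\mathbb E\sup_{S\in\mathcal S}|\sum_{i\le m}\gamma_i1_S(y_i)|\le C\sqrt{dm}$ for any points $y_1,\dots,y_m$. The same holds with random signs in place of the $\gamma_i$.
- **(F2)** (Sudakov–Fernique.) If centred Gaussian processes satisfy $\mathbb E(U_\theta-U_{\theta'})^2\le\mathbb E(V_\theta-V_{\theta'})^2$ for all $\theta,\theta'$, then $\mathbb E\sup U_\theta\le\mathbb E\sup V_\theta$.
- **(F3)** If $U_1,\dots,U_M$ are $\ell$-Lipschitz functions of a standard normal vector, then $\mathbb E\max_jU_j\le\max_j\mathbb EU_j+\ell\sqrt{2\log M}$.
- **(F4)** Let $Z=\sup_\psi|\sum_i\{\psi(X_i)-\mathbb E\psi(X_i)\}|$, over a countable class with $|\psi|\le B$ and $n\mathbb E\psi^2(X_1)\le V$. Then $Z\le C(\mathbb EZ+\sqrt{Vt}+Bt)$ with probability at least $1-e^{-t}$.

In A.1 and A.2 the points $y_1,\dots,y_n\in\mathbb R^d$ are fixed, $z_i=z(y_i)$ and $[n]=\{1,\dots,n\}$. We put
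$$W(m)=\sqrt{m\,d\log(e+n/m)}.$$
The functions $W$ and $\omega$ are nondecreasing. Since $s_0\ge d$, we have $\Lambda(\bar s)\le s_0\le\bar s$. Therefore, for $\lambda\ge1$,
$$W(\lambda m)\le\sqrt\lambda\,W(m),\qquad\omega(\lambda s)\le\sqrt\lambda\,\omega(s),\qquad\Lambda(\bar s)\le\omega(s)\le\sqrt{\bar s\,s_0}\le\bar s.\tag{3}$$

### A.1. Reduction to slabs

Let $\mathcal M$ be the set of functions $h(y)=\mathbb P(y\in S)$, where $S$ is a random member of $\mathcal S$. For $w\in\mathbb R^n$ put $\|w\|_{\mathcal S}=\sup_{S\in\mathcal S}|\sum_iw_i1_S(y_i)|$. Averaging over $S$ gives
$$\Big|\sum_iw_ih(y_i)\Big|\le\|w\|_{\mathcal S}\qquad(h\in\mathcal M).\tag{4}$$

**Lemma 1.** *The functions $h_\theta(y)=1-\frac2\pi\arctan|z|$ and $g_\theta(y)=\frac12+\frac1\pi\arctan(v^{\mathrm T}z)$ belong to $\mathcal M$.*

**Proof.** Let $\xi\sim\mathcal N(0,\mathbf I)$ and $\xi_0\sim\mathcal N(0,1)$ be independent. Then $\xi^{\mathrm T}z/\xi_0$ is distributed as $|z|\zeta$, with $\zeta$ standard Cauchy. So $h_\theta(y)=\mathbb P(|\xi^{\mathrm T}z|\le|\xi_0|)$, and also $g_\theta(y)=\mathbb P(v^{\mathrm T}z\ge\zeta)$. Since $z$ is affine in $y$, both events define random members of $\mathcal S$. □

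For $R\ge1$, an *$(L,R)$-profile* is an $L$-Lipschitz function $\Psi$ on the cone $\{(t,u)\in\mathbb R^2:|u|\le t\}$ which vanishes for $t\ge R$. We write $F_\theta(y)=\Psi(|z|,v^{\mathrm T}z)$. Comparison with $\Psi(R,u)=0$ shows that $|F_\theta|\le LR$.

**Lemma 2.** *For every $(L,R)$-profile and every $I\subset[n]$,*
$$\mathbb E\sup_\theta\Big|\sum_{i\in I}\gamma_iF_\theta(y_i)\Big|\le CLR^2\sqrt{d\,\#I}.$$

**Proof.** Any two points of the cone satisfy
$$|\Psi(t,u)-\Psi(t',u')|\le L(1+R^2)\{|\arctan t-\arctan t'|+|\arctan u-\arctan u'|\}.$$
For $t,t'\le R$ this follows from the mean value theorem. For $t<R<t'$ the left side is at most $L(R-t)$, which suffices. For $t,t'\ge R$ it is zero.

Thus $|F_\theta-F_{\theta'}|^2\le CL^2R^4(|h_\theta-h_{\theta'}|^2+|g_\theta-g_{\theta'}|^2)$ pointwise. By (F2), Lemma 1, (4) and (F1),
$$\mathbb E\sup_\theta\sum_{i\in I}\gamma_iF_\theta(y_i)\le CLR^2\,\mathbb E\sup_\theta\sum_{i\in I}\{\gamma_ih_\theta(y_i)+\gamma'_ig_\theta(y_i)\}\le CLR^2\sqrt{d\,\#I}.$$
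The process on the left is symmetric, and it vanishes when $x$ is far from all the $y_i$. Inserting absolute values therefore costs at most a factor 2. □

### A.2. Localization

The next lemma uses random sampling in the manner of Maurey's empirical method and of Dudley (1978).

**Lemma 3.** *Let $1\le m\le n$ and $0<\epsilon\le1$. Let $\mathcal W\subset[0,1]^n$ consist of vectors with $\sum_iw_i\le m$ whose pairwise distances in $\|\cdot\|_{\mathcal S}$ exceed $\epsilon m$. Then*
$$\log\#\mathcal W\le Cd\,\epsilon^{-2}\log(e+n/m).$$

**Proof.** We may assume that $\mathcal W$ is finite. For a large absolute constant $A$, let $N=\lceil Adn/(\epsilon^2m)\rceil$ and $\nu=Nm/n$. Then $Ad\epsilon^{-2}\le\nu\le2Ad\epsilon^{-2}$.

Draw $i_1,\dots,i_N$ uniformly from $[n]$ and $U_1,\dots,U_N$ uniformly from $[0,1]$, all independently. With $e_i$ the coordinate vectors, put
$$J(w)=\{j:U_j\le w_{i_j}\},\qquad\hat w=\frac nN\sum_{j\in J(w)}e_{i_j}.$$
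Then $\mathbb E\hat w=w$ and $\mathbb E\#J(w)\le\nu$. Symmetrization and (F1), applied conditionally on the draws, give
$$\mathbb E\|\hat w-w\|_{\mathcal S}\le C\frac nN\sqrt{d\nu}=Cm\sqrt{d/\nu}\le\epsilon m/8$$
if $A$ is large enough.

Call $w$ good if $\|\hat w-w\|_{\mathcal S}\le\epsilon m/2$ and $\#J(w)\le4\nu$. By Markov's inequality each $w$ is good with probability at least $1/2$. So for some outcome of the draws at least half of $\mathcal W$ is good. Two good vectors with the same set $J$ are within $\epsilon m$ of each other, and hence are equal. It follows that
$$\#\mathcal W\le2\sum_{j\le4\nu}\binom Nj\le2\Big(\frac nm\Big)^{4\nu}\Big(1+\frac mn\Big)^N\le2e^\nu\Big(\frac nm\Big)^{4\nu}.\qquad\square$$

**Lemma 4.** *Let $I\subset[n]$, $1\le m\le n$, $a\ge0$ and $0<\delta\le1$. There is a family $\mathcal C$ of subsets of $I$, each of size at most $m$, with*
$$\log\#\mathcal C\le Cd\,\delta^{-4}\log(e+n/m)$$
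*and with the following property. If $h\in\mathcal M$ satisfies $\#\{i\in I:h(y_i)>a\}\le m$, then some $Q\in\mathcal C$ satisfies*
$$\#\{i\in I\setminus Q:h(y_i)>a+\delta\}\le m/2.$$

**Proof.** To each such $h$ attach the vector $w^h$ with entries $(h(y_i)-a)_+1_{\{i\in I\}}$. It lies in $[0,1]^n$ and has at most $m$ nonzero entries. Put $\epsilon=\delta^2/4$, and choose a maximal family of these vectors with pairwise distances exceeding $\epsilon m$. Let $\mathcal C$ consist of their supports. Lemma 3 bounds $\#\mathcal C$.

Given $h$, take $w^{h'}$ in the family with $\|w^h-w^{h'}\|_{\mathcal S}\le\epsilon m$, and let $Q$ be its support. We use the inequality $(s_+-t_+)^2\le(s_+-t_+)(s-t)$; compare the treatment of monotone link functions in Kakade et al. (2011). Together with (4) it gives
$$|w^h-w^{h'}|^2\le\sum_i(w^h_i-w^{h'}_i)\{h(y_i)-h'(y_i)\}\le2\epsilon m=\delta^2m/2.$$
Each $i\in I\setminus Q$ with $h(y_i)>a+\delta$ contributes more than $\delta^2$ to the left side. □

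**Lemma 5.** *For every $(L,R)$-profile and every $m\ge1$,*
$$\mathbb E\sup\Big\{\Big|\sum_{i=1}^n\gamma_iF_\theta(y_i)\Big|:\ \#\{i:|z_i|<R+1\}\le m\Big\}\le CLR^5\,W(m).$$

**Proof.** Since $W$ is nondecreasing, we may assume that $m\le n$. Put
$$a_0=1-\tfrac2\pi\arctan(R+1),\qquad a_\infty=1-\tfrac2\pi\arctan R,$$
so that $a_\infty-a_0\ge1/(8R^2)$. For $j\ge0$ define
$$\delta_j=\frac{a_\infty-a_0}{(j+1)(j+2)},\qquad a_{j+1}=a_j+\delta_j,\qquad m_j=2^{-j}m.$$
Then $a_j<a_\infty$ for all $j$. Hence $F_\theta(y)\ne0$ implies $h_\theta(y)>a_j$. Let
$$\Theta_j(I)=\big\{\theta:\#\{i\in I:h_\theta(y_i)>a_j\}\le m_j\big\},\qquad V_j=\max_{I\subset[n]}\mathbb E\sup_{\theta\in\Theta_j(I)}\Big|\sum_{i\in I}\gamma_iF_\theta(y_i)\Big|.$$
The expectation in the lemma is at most $V_0$, and $V_j=0$ once $m_j<1$.

Suppose that $m_j\ge1$. Fix $I$ and take $\mathcal C$ from Lemma 4 with parameters $m_j,a_j,\delta_j$. Each $\theta\in\Theta_j(I)$ belongs to $\Theta_{j+1}(I\setminus Q)$ for some $Q\in\mathcal C$. The supremum over $\Theta_j(I)$ is therefore at most $\max_{Q\in\mathcal C}A_Q+\max_{Q\in\mathcal C}B_Q$, where
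$$A_Q=\sup_\theta\Big|\sum_{i\in Q}\gamma_iF_\theta(y_i)\Big|,\qquad B_Q=\sup_{\theta\in\Theta_{j+1}(I\setminus Q)}\Big|\sum_{i\in I\setminus Q}\gamma_iF_\theta(y_i)\Big|.$$
Lemma 2 gives $\mathbb EA_Q\le CLR^2\sqrt{dm_j}$, and $\mathbb EB_Q\le V_{j+1}$ by definition.

Each sum in $A_Q$ or $B_Q$ has at most $m_j$ nonzero coefficients, all bounded by $LR$. So $A_Q$ and $B_Q$ are $LR\sqrt{m_j}$-Lipschitz in $\gamma$. By (F3),
$$V_j\le V_{j+1}+CLR^2\sqrt{dm_j}+CLR\,\delta_j^{-2}W(m_j)\le V_{j+1}+CLR^5(j+1)^4W(m_j).$$
Finally $\log(e+2^jn/m)\le(j+1)\log(e+n/m)$, so $W(m_j)\le\sqrt{(j+1)2^{-j}}\,W(m)$. Summing over $j$ completes the proof. □

**Lemma 6.** *For $s\ge1$ and $r=0,1,2$,*
$$\mathbb E\sup\Big\{\Big|\sum_{i=1}^n\gamma_i\psi_{r,\theta}(y_i)\Big|:\ \sum_{i=1}^n\psi_{0,\theta}(y_i)\le s\Big\}\le C\,W(s).$$

**Proof.** The functions $\chi_k(t)=(1-|t-k|)_+$, $k=0,1,\dots$, sum to one on $[0,\infty)$. The product $\chi_k(|z|)\psi_{r,\theta}$ comes from an $(L_k,k+1)$-profile with $L_k=C(k+1)^3e^{-(k-1)^2/2}$. This is seen by differentiating in $(t,u)$ on the set where $|t-k|\le1$.

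The constraint on $\theta$ implies $\#\{i:|z_i|<k+2\}\le se^{(k+2)^2/2}$. By Lemma 5 and (3), the expectation is at most
$$C\,W(s)\sum_{k\ge0}(k+1)^8\exp\{-(k-1)^2/2+(k+2)^2/4\},$$
and the series converges. □

### A.3. Confidence bands

**Proof of Theorem 1.** We pass from the sample to the population by a standard fixed point and peeling argument, as in Bartlett et al. (2005). For $s\ge s_0$ let
$$Z_r(s)=\sup\{|\hat T_r(\theta)-T_r(\theta)|:n\mu(x,\mathbf H)\le s\}.$$
Every $\theta$ in this supremum has $\mathrm{ESS}\le s+Z_0(s)$. Symmetrize with normal multipliers and apply Lemma 6 conditionally on the sample. With (3) and Jensen's inequality this gives
$$\mathbb EZ_r(s)\le C\,\mathbb EW(s+Z_0(s))\le C\,W(s)\sqrt{1+\mathbb EZ_0(s)/s}.$$
Since $W(s)\le\omega(s)\le s$ and $Z_0(s)\le n$, the case $r=0$ yields $\mathbb EZ_0(s)\le Cs$. Consequently $\mathbb EZ_r(s)\le C\omega(s)$ for $r=0,1,2$.

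We have $|\psi_{r,\theta}|\le C$ and $\psi_{r,\theta}^2\le C\psi_{0,\theta}$. So by (F4), with probability at least $1-e^{-t}$,
$$Z_r(s)\le C\{\omega(s)+\sqrt{st}+t\}.\tag{5}$$

Let $s_j=2^js_0$, and let $J\ge0$ be the least index with $s_J\ge n$. Apply (5) for $r=0,1,2$ and $0\le j\le J$, with $s=s_j$ and
$$t=t_j=\log(6/\alpha)+(J-j)\log2.$$
The failure probabilities sum to at most $\alpha$. For $j<J$ we have $2^{J-j}<2n/s_j$, so $t_j\le C\Lambda(s_j)$ for all $j$. Thus, with probability at least $1-\alpha$, we have $Z_r(s_j)\le C\omega(s_j)$ for all $r$ and $j$.

Given $\theta$, put $M=\max(n\mu,s_0)$ and $\hat M=\max(\mathrm{ESS},s_0)$. The least $s_j\ge n\mu$ is at most $2M$, and therefore
$$|\hat T_r(\theta)-T_r(\theta)|\le C\omega(n\mu).$$
For $r=0$, this and (3) give $M\le\hat M+C\sqrt{Ms_0}\le\hat M+C\sqrt{M\hat M}$. Hence $M\le C\hat M$, and so $\omega(n\mu)\le C\omega(\mathrm{ESS})$. □

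### A.4. Tests

**Proof of Theorem 2.** (i) On the event (1) we have $|\hat T_r-T_r|\le b$, which gives the first two claims. For a significant modal region of order $k$ it gives
$$f_{\mathbf H}(x)>k\max_{\partial D}f_{\mathbf H}.\tag{6}$$
The maximum of $f_{\mathbf H}$ over $D$ is then attained in the interior.

(ii) Suppose that $P$ is such a mixture. Convolution preserves log-concavity, so $f_{\mathbf H}$ is a sum of at most $k$ log-concave functions $q_j$. Let $(x_l,D_l)$, $l=1,\dots,k+1$, satisfy (6). For each $l$ some $j$ has
$$q_j(x_l)\ge f_{\mathbf H}(x_l)/k>\max_{\partial D_l}q_j.$$
The convex set $\{q_j\ge q_j(x_l)\}$ contains $x_l$ and avoids $\partial D_l$, so it lies in the interior of $D_l$. Two indices $l$ must share the same $j$. Their level sets are nonempty and nested, which contradicts the disjointness of the interiors.

(iii) Condition (2) remains true when $p$ is increased to $\mu=\mu(x,\mathbf H)$. Put $w=n\mu/d\ge C_1\log(e/\mu)$. For large $C_1$,
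$$\log(e+n/d)\le\log(e+w)+\log(1/\mu)\le w/2,\qquad\log(1/\alpha)\le n\mu/2,$$
so that $n\mu\ge s_0$. Since $\log(e+1/\mu)\le2\log(e/\mu)$, we obtain $\omega(n\mu)\le\sqrt{2/C_1}\,\tau n\mu$.

Let $y$ be any point with $f_{\mathbf H}(y)\le f_{\mathbf H}(x)$. By (1) and (3), $\mathrm{ESS}(y,\mathbf H)\le(1+C_0)n\mu$. Hence $b(y,\mathbf H)\le C\omega(n\mu)<\tau n\mu/4$ if $C_1$ is large. The three hypotheses state, respectively, that $T_1\ge\tau n\mu$, that $\max_vT_2\le-\tau n\mu$, and that $T_0$ falls by at least $\tau n\mu$ from $x$ to $\partial D$. The conclusions now follow from $|\hat T_r-T_r|\le b$. □

### A.5. Lower bounds

For $0<\sigma\le1/10$, $0<\eta\le1$ and a unit vector $u$, put $\kappa=\eta\sigma$ and
$$P_0=\mathcal N(0,\mathbf I),\qquad P_u=(1+\kappa)P_0-\kappa\,\mathcal N\big(0,\mathbf I-(1-\sigma^2)uu^{\mathrm T}\big).$$
The second normal law has density $\ell_u\le1/\sigma$ with respect to $P_0$, so $P_u$ is a probability distribution. We use the second moment method; see Ingster and Suslina (2003).

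**Lemma 7.** *Let $\bar P$ be the average of $P_u^n$ over uniformly distributed $u$. If $d\ge2$ and*
$$n\eta^2\sigma\le(d-1)\log(1/\sigma)/8,\tag{7}$$
*then the total variation distance between $\bar P$ and $P_0^n$ is at most $1/4$.*

**Proof.** Let $u,u'$ be independent uniform unit vectors and $\rho=u^{\mathrm T}u'$. A Gaussian integral gives $\int\ell_u\ell_{u'}\,dP_0=1/q$, where $q=\{1-(1-\sigma^2)^2\rho^2\}^{1/2}\in[\sigma,1]$. Convexity of the exponential function on $[0,\log(1/\sigma)]$ gives
$$\frac1q-1\le\frac{\log(1/q)}{\sigma\log(1/\sigma)}.$$
With $\beta=n\eta^2\sigma/\log(1/\sigma)$, the chi-squared divergence therefore satisfies
$$1+\chi^2(\bar P,P_0^n)=\mathbb E\{1+\kappa^2(1/q-1)\}^n\le\mathbb Eq^{-\beta}\le\mathbb E(1-\rho^2)^{-\beta/2}.$$

The variable $1-\rho^2$ has the $\mathrm{Beta}(a,\tfrac12)$ distribution with $a=(d-1)/2$. Since $aB(a,\tfrac12)$ increases in $a$,
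$$\mathbb E(1-\rho^2)^{-a/2}=B(a/2,\tfrac12)/B(a,\tfrac12)\le2.$$
By (7), $\beta\le a/4$. Jensen's inequality now gives $\chi^2\le2^{1/4}-1<1/4$, and the total variation distance is at most $\frac12\sqrt{\chi^2}$. □

**Proof of Theorem 3.** Take $\sigma=3p$. As $d\ge2$ and $p\le1/30$,
$$(d-1)\log(1/\sigma)\ge d\log(e/p)/4.\tag{8}$$
Let $\mathbf H_u=\sigma^2uu^{\mathrm T}+d(\mathbf I-uu^{\mathrm T})$. Under $P_u$, at $x=\sigma tu+x_\perp$ with $x_\perp\perp u$,
$$\mu(x,\mathbf H_u)=\sigma G(x_\perp)m(t),\qquad m(t)=(1+\kappa)m_0(t)-\frac{\eta}{\sqrt2}e^{-t^2/4},$$
where
$$G(x_\perp)=(1+1/d)^{-(d-1)/2}e^{-|x_\perp|^2/(2d+2)},\qquad m_0(t)=(1+\sigma^2)^{-1/2}e^{-\sigma^2t^2/(2+2\sigma^2)}.$$
Under $P_0$ the same formula holds with $m_0$ in place of $m$. We have $e^{-1/2}\le G(0)\le1$, $0.97\le m_0(2)\le1$ and $m_0(0)-m_0(2)\le2\sigma^2$.

(i) Take $\eta=5\tau$, so that $10\sigma^2\le\eta\le1$. Then $0.7\le m(2)\le1.1$ and
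$$m(2)-m(0)\ge0.44\eta-2.2\sigma^2\ge0.22\eta\ge\tau m(2).$$
The points $\pm2\sigma u$ have kernel mass at least $0.7e^{-1/2}\sigma\ge p$. For large $M$ they have prominence $\tau$ in the sets $\{0\le\pm t\le M,\ |x_\perp|\le M\}$. So every $P_u$ is $(p,\tau)$-bimodal.

By (8) and the hypothesis on $n$, condition (7) holds. By Lemma 7, the power of a level $\alpha$ test, averaged over $u$, is at most $\alpha+1/4$.

(ii) Choose $\eta$ to give equality in (7). The hypothesis on $n$ ensures that $\eta\le1$. Let $\theta_u=(2\sigma u,\mathbf H_u,u)$, whose kernel mass under $P_0$ lies in $[p,3p]$. The value of $T_r(\theta_u)$ is $n\sigma G(0)m^{(r)}(2)$ under $P_u$ and $n\sigma G(0)m_0^{(r)}(2)$ under $P_0$.

For $r=0,1,2$ we have $|m_0^{(r)}(2)|\le1$, and the $r$th derivative of $e^{-t^2/4}/\sqrt2$ at $t=2$ has modulus at least $0.13$. By (8), the two values of $T_r(\theta_u)$ differ by at least
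$$n\sigma e^{-1/2}(0.13-\sigma)\eta\ge\frac{n\sigma\eta}{60}\ge\Delta:=\frac1{200}\sqrt{np\,d\log(e/p)}.$$

Let $E$ be the event that every $\mathcal I(\theta_u)$ is shorter than $\Delta$ and contains the value of $T_r(\theta_u)$ under $P_0$. On $E$ the band fails to cover under each $P_u$, so $P_u^n(E)\le\alpha$ for all $u$. Lemma 7 gives $P_0^n(E)\le\alpha+1/4$. Coverage under $P_0$ fails with probability at most $\alpha$. Hence the probability under $P_0$ that all $\mathcal I(\theta_u)$ are shorter than $\Delta$ is at most $2\alpha+1/4$. □
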